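# Optimal Robustness Margins from Auxiliary Systems with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gravell, Mohajerin Esfahani and Summers certify robust stability of a discrete-time linear system through mean-square stability of an auxiliary system, and propose seeking sharper margins from other auxiliary systems. We determine how far this can go when the auxiliary dynamics are linear in the plant matrices and the certificate is valid in every state dimension. The benchmark is the class of plants with $p$ parameters whose shared quadratic Lyapunov function decreases by a factor $1+\epsilon$ on the unit parameter box, where $0<\epsilon\le1$. With $N$ coupled copies of the state, the best margin certifiable for this whole class is, up to absolute constants,
$$\min\{1,\ N^{1/p}\sqrt{\epsilon(k+1)/p}\},$$
where $k\le p$ is the largest integer with $\binom{p+k}{k}\le N$. An explicit construction attains this order, and a single plant shows that no such auxiliary system exceeds it.

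## 1. Introduction

Mean-square stability under multiplicative noise can be checked by solving one linear matrix equation. This makes it an attractive substitute for robust stability under constant parameter errors, particularly in learning-based control [10]. Bernstein [3] justified the substitution in continuous time. Gravell, Mohajerin Esfahani and Summers [9, Theorem 4.1] did so in discrete time, using an auxiliary system with scaled nominal dynamics and noise in each uncertain direction. Gravell and Summers [11] later studied the converse implication.

There is much freedom in choosing the auxiliary system. One can retune its scaling, as in the linear bounds of Bernstein and Haddad [4]. One can also correlate the noise, give it memory, subdivide the parameter set, or couple several copies of the plant. The conclusion of [9] proposes looking for better choices. We address the **limit of this approach**:

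*How large a robustness margin can be certified by the best auxiliary system of a given size?*

Related size and accuracy questions have been studied for other certificates. Blondel and Nesterov [5] approximate the joint spectral radius using second-moment operators and Kronecker powers. Ben-Tal and Nemirovski [2] bound the loss of a semidefinite relaxation for box uncertainty. Ahmadi and Jungers [1] show that several families of Lyapunov functions for switched systems need unbounded complexity. We know of no earlier lower bound covering auxiliary systems of arbitrary size and noise structure.

Throughout, auxiliary dynamics are linear in the plant matrices, and their certificate must be valid in all state dimensions. On the benchmark class described in the abstract, the test of [9] certifies margin $\epsilon/p$, and standard retuning gives $\sqrt{\epsilon/p}$. Our contributions are as follows.

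- We construct an auxiliary system with $\binom{p+k}{k}$ copies of the state that certifies a margin of order $\sqrt{\epsilon(k+1)/p}$, for each $k\le p$. Subdivision extends this to every size $N$ (Theorems 3.1 and 3.2).
- We show that the resulting margin is optimal up to an absolute constant, for all $N$, $p$ and $0<\epsilon\le1$ (Theorem 4.7).
- It follows that polynomially many copies improve on $\sqrt{\epsilon/p}$ only by a factor depending on the degree of the polynomial. A margin $\eta\in[\sqrt\epsilon,1/2]$ takes $(\Theta(\eta/\sqrt\epsilon))^p$ copies (Corollary 6.1).

Section 2 gives the definitions. Sections 3 and 4 prove the two bounds, Section 5 treats feedback, Section 6 compares the margins, and Section 7 concludes.

## 2. Problem formulation

A *plant* is a tuple $\mathbf A=(A_0,\dots,A_p)$ of real $n\times n$ matrices, with $p\ge1$. It describes the systems
$$x_{t+1}=A(\mu)x_t,\qquad A(\mu)=A_0+\sum_{i=1}^p\mu_iA_i,$$
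where $\mu\in\mathbb R^p$ is constant. We put $\mu_0=1$. Unmarked norms are Euclidean or spectral, and $\rho$ is the spectral radius.

**Definition 2.1 (Scheme).** A *scheme of order $N$* is a tuple $C=(C_0,\dots,C_p)$ of real random $N\times N$ matrices with finite second moments and arbitrary joint distribution. It assigns to a plant the auxiliary system
$$z_{t+1}=\Big(\sum_{i=0}^p C_i^{(t)}\otimes A_i\Big)z_t, \tag{1}$$
where the $C^{(t)}$ are independent copies of $C$.

The scheme *accepts* the plant if (1) is mean-square stable. It is *valid with margin $\eta>0$* if every accepted plant, of any dimension, has $\rho(A(\mu))<1$ for all $\|\mu\|_\infty\le\eta$.

**Remark 2.2.** Running several schemes in parallel gives a block-diagonal scheme. Modulation by an $M$-state Markov chain, including periodic modulation, multiplies the order by $M$. Indeed, suppose transition $a\to b$ has probability $\pi_{ab}$ and uses coefficients $C_i^{ab}$. With independent random signs $\sigma_{ab}$, the scheme
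$$C_i=\sum_{a,b}\sigma_{ab}\sqrt{\pi_{ab}}\;e_be_a^\top\otimes C_i^{ab}$$
reproduces the second-moment recursion of the jump system.

We evaluate schemes on plants already known to have margin one.

**Definition 2.3 (Benchmark).** For $0<\epsilon\le1$, the class $\mathcal Q_\epsilon$ consists of the plants, of any dimension, for which some $P\succ0$ satisfies
$$(1+\epsilon)A(\mu)^\top PA(\mu)\prec P\qquad\text{for all }\|\mu\|_\infty\le1. \tag{2}$$
Let $\eta^*(N,p,\epsilon)$ be the supremum of the valid margins of schemes of order $N$ that accept all of $\mathcal Q_\epsilon$.

Averaging (2) over the vertices of the box gives $(1+\epsilon)\sum_{i=0}^pA_i^\top PA_i\prec P$. This lets us evaluate two schemes of order one. In both, the $\gamma_i$ are independent with mean zero and variance one.

- Theorem 4.1 of [9], with equal margins $\eta$, uses $C_0=\sqrt{1+p\eta}$ and $C_i=\sqrt{\eta(1+p\eta)}\,\gamma_i$. It accepts $\mathcal Q_\epsilon$ exactly when $\eta\le\epsilon/p$. Necessity follows from scalar plants with $A_1=\dots=A_p=0$.
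- The retuned scheme $C_0=\sqrt{1+\epsilon}$, $C_i=\sqrt{1+\epsilon}\,\gamma_i$ also accepts $\mathcal Q_\epsilon$. It is valid with margin $\sqrt{\epsilon/p}$, because $A(\mu)^\top PA(\mu)\preceq(1+\|\mu\|^2)\sum_{i=0}^pA_i^\top PA_i$.

Let $k(N,p)$ be the largest integer $k\in[0,p]$ with $\binom{p+k}{k}\le N$, and define
$$F(N,p,\epsilon)=\min\Big\{1,\ N^{1/p}\sqrt{\epsilon\,(k(N,p)+1)/p}\Big\}.$$
We will prove that $\eta^*$ and $F$ agree up to absolute constants.

### 2.1 Mean-square growth rates

For a random square matrix $Z$ with independent copies $Z_t$, put
$$\rho_2(Z)=\lim_{t\to\infty}\big(\mathbb E\|Z_t\cdots Z_1\|_F^2\big)^{1/t}.$$
This is the spectral radius of the map $X\mapsto\mathbb E\,ZXZ^*$. It is invariant under deterministic similarities and is at most $\mathbb E\|Z\|_F^2$. For block-diagonal $Z$, it is the maximum over the blocks.

Write $Z_{\mathbf A}=\sum_iC_i\otimes A_i$. Acceptance means $\rho_2(Z_{\mathbf A})<1$. By rescaling the plant, validity with margin $\eta$ implies
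$$\rho(A(\mu))^2\le\rho_2(Z_{\mathbf A})\qquad\text{for all }\mathbf A\text{ and }\|\mu\|_\infty\le\eta. \tag{3}$$

We may also use complex plants. The real form of a complex plant has twice the dimension and is unitarily similar to $\mathbf A\oplus\overline{\mathbf A}$. Since $C$ and $\mu$ are real, passing to the real form preserves $\|A(\mu)\|$ and both sides of (3).

## 3. Larger margins via coupled auxiliary systems

The construction propagates the Taylor coefficients of the state with respect to $\mu$, up to degree $k$. Such truncations are familiar from sensitivity analysis and polynomial chaos [8]. To obtain a rigorous certificate, we multiply the discarded terms by noise and feed them back into the zeroth coefficient.

Put $\delta^2=\sqrt{1+\epsilon}-1$ and $s=\sqrt{1+\delta^2}$. The auxiliary state consists of vectors $z_\alpha\in\mathbb R^n$, indexed by $\alpha\in\mathbb Z_{\ge0}^p$ with $|\alpha|=\sum_i\alpha_i\le k$. Define
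$$w_\beta=\frac12\sum_{i:\,\beta_i\ge1}A_iz_{\beta-e_i},\qquad 1\le|\beta|\le k+1.$$
With fresh independent random signs $\gamma_\beta$ at each step, the update is
$$
\begin{aligned}
z_\alpha^+&=s\,(A_0z_\alpha+\delta w_\alpha),\qquad 1\le|\alpha|\le k,\\
z_0^+&=s\Big(A_0z_0+\sum_{|\beta|=k+1}\gamma_\beta w_\beta\Big).
\end{aligned}\tag{4}
$$

**Theorem 3.1.** *Let $0\le k\le p$ and $0<\epsilon\le1$. The scheme (4) has order $\binom{p+k}{k}$. It accepts every plant satisfying (2), with Lyapunov matrix $I\otimes P$, and is valid with margin*
$$\eta_k=\frac\delta2\binom{p+k}{k+1}^{-1/(2k+2)}\ \ge\ \frac18\sqrt{\frac{\epsilon(k+1)}p}.$$

*Proof.* Write $z(\zeta)=\sum_\alpha\zeta^\alpha z_\alpha$ and $\Delta(\zeta)=\sum_{i\ge1}\zeta_iA_i$. Then
$$\sum_\beta\zeta^\beta w_\beta=\tfrac12\Delta(\zeta)z(\zeta). \tag{5}$$

*Acceptance.* Change coordinates so that $P=I$. Then $\|A(\mu)\|\le r$ on the unit box, for some $r$ with $(1+\epsilon)r^2<1$. For $\mu$ in this box and complex $x$, the parallelogram law gives
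$$\|A_0x\|^2+\|\Delta(\mu)x\|^2\le r^2\|x\|^2.$$
Suppose all $|\zeta_i|=1$. Averaging this inequality over $\mu=\operatorname{Re}\zeta$ and $\mu=\operatorname{Im}\zeta$ yields
$$\|A_0x\|^2+\|\tfrac12\Delta(\zeta)x\|^2\le r^2\|x\|^2.$$
Take $x=z(\zeta)$ and integrate over the torus. By (5) and Parseval's identity,
$$\sum_\alpha\|A_0z_\alpha\|^2+\sum_\beta\|w_\beta\|^2\le r^2\|z\|^2.$$
Apply Cauchy–Schwarz to the first line of (4), and orthogonality of the signs to the second. This gives
$$\mathbb E\big[\|z^+\|^2\mid z\big]\le s^2(1+\delta^2)r^2\|z\|^2=(1+\epsilon)r^2\|z\|^2.$$

*Validity.* Let $\|\mu\|_\infty\le\eta_k$ and put $\nu=2\mu/\delta$. There are $\binom{p+k}{k+1}$ multi-indices of degree $k+1$, so $\sum_{|\beta|=k+1}\nu^{2\beta}\le1$. We reweight the noise by
$$\ell=1+\delta\sum_{|\beta|=k+1}\nu^\beta\gamma_\beta.$$
This weight satisfies $\mathbb E\ell=1$, $\mathbb E[\ell\gamma_\beta]=\delta\nu^\beta$ and $\mathbb E\ell^2\le s^2$. By (4) and (5),
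$$\mathbb E[\ell\,z^+(\nu)\mid z]=s\big(A_0+\tfrac\delta2\Delta(\nu)\big)z(\nu)=sA(\mu)z(\nu).$$
Iterating and applying Cauchy–Schwarz, we obtain
$$s^t\|A(\mu)^tz^{(0)}(\nu)\|=\big\|\mathbb E[\ell_1\cdots\ell_t\,z^{(t)}(\nu)]\big\|\le s^t\big(\mathbb E\|z^{(t)}(\nu)\|^2\big)^{1/2}.$$
The vector $z^{(0)}(\nu)$ is arbitrary. Mean-square stability therefore implies $A(\mu)^t\to0$.

The estimate of $\eta_k$ follows from $\delta^2\ge(\sqrt2-1)\epsilon$ and $\binom{p+k}{k+1}\le(2ep/(k+1))^{k+1}$. ∎

**Theorem 3.2.** *Let $N,p\ge1$, $0<\epsilon\le1$ and $k=k(N,p)$. Some scheme of order $N$ accepts every plant satisfying (2), with Lyapunov matrix $I\otimes P$, and is valid with margin*
$$\min\Big\{\frac12,\ \frac{N^{1/p}}{128}\sqrt{\frac{\epsilon(k+1)}p}\Big\}\ \ge\ \frac{F(N,p,\epsilon)}{128}.$$

*Proof.* Let $M=\lfloor(N/\binom{p+k}{k})^{1/p}\rfloor\ge1$. Since $\binom{p+k}{k}\le4^p$, we have $M\ge N^{1/p}/8$.

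Put $\eta=\min\{1/2,M\eta_k/2\}$ and divide $[-\eta,\eta]^p$ into $M^p$ equal cubes. For each center $\bar\mu$, apply (4) to the plant
$$(A(\bar\mu),A_1/2,\dots,A_p/2).$$
This plant depends linearly on $\mathbf A$ and inherits (2) with the same $P$. Its acceptance certifies the cube centered at $\bar\mu$. Run these $M^p$ schemes in parallel, adding zero blocks to reach order $N$. ∎

## 4. Margin limits via lightly damped plants

Throughout this section $0<\epsilon\le1$ and $m=\lceil1/\epsilon\rceil$, so that $1\le m\epsilon\le2$.

### 4.1 Consequences of validity and acceptance

For a tensor $y\in(\mathbb C^{p+1})^{\otimes T}$, indexed by words $w\in\{0,\dots,p\}^T$, define
$$y(\mu)=\sum_wy_w\,\mu_{w_1}\cdots\mu_{w_T},\qquad y(C)=\sum_wy_w\,C^{(T)}_{w_T}\cdots C^{(1)}_{w_1}.$$
Validity bounds every such expression from below. The proof uses the standard realization of a noncommutative polynomial on a tree of words.

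**Lemma 4.1.** *If $C$ is valid with margin $\eta$, then $|y(\mu)|^2\le\rho_2(y(C))$ for all $T\ge1$, all $y$ and all $\|\mu\|_\infty\le\eta$.*

*Proof.* Take basis vectors $e_u$ indexed by the words of length less than $T$, and define
$$A_ie_u=\begin{cases}e_{ui},&|u|<T-1,\\ y_{ui}\,e_\emptyset,&|u|=T-1.\end{cases}$$
Then $A(\mu)^Te_\emptyset=y(\mu)e_\emptyset$.

An auxiliary trajectory starting in $\mathbb C^N\otimes e_u$ reaches $\mathbb C^N\otimes e_\emptyset$ within $T$ steps. Each further $T$ steps multiply it by an independent copy of $y(C)$. Hence $\rho_2(Z_{\mathbf A})^T\le\rho_2(y(C))$, and (3) completes the proof. ∎

Acceptance gives bounds from above. Call a complex plant $\mathbf L$ *contractive* if $\|L(\mu)\|\le1$ on the unit box, and put $\Phi_{\mathbf L}(X)=\mathbb E\,Z_{\mathbf L}XZ_{\mathbf L}^*$.

We use Breuillard's quantitative Berger–Wang theorem [6, Theorem 5]. For a finite set $\mathcal S$ of complex $d\times d$ matrices, let $\mathcal S^j$ be the set of products of length $j$. The theorem states that the joint spectral radius $\hat\rho$ satisfies
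$$\hat\rho(\mathcal S)\le2^8d^5\max_{1\le j\le2d^3}\ \max_{X\in\mathcal S^j}\rho(X)^{1/j}. \tag{6}$$

**Lemma 4.2.** *Let $\mathcal L$ be a finite set of contractive plants of dimension $n_0$. There is a finite set $\mathcal H(\mathcal L)\subset\mathcal Q_\epsilon$, depending only on $\mathcal L,N,\epsilon$, such that every scheme of order $N$ accepting $\mathcal H(\mathcal L)$ satisfies*
$$\hat\rho\{\Phi_{\mathbf L}:\mathbf L\in\mathcal L\}<e^{2\epsilon}.$$
*The plants in $\mathcal H(\mathcal L)$ have dimension polynomial in $N$, $n_0$ and $1/\epsilon$.*

*Proof.* Put $d=(Nn_0)^2$ and $q=\lceil\epsilon^{-1}\ln(2^8d^5)\rceil$. For each sequence $\mathbf L^1,\dots,\mathbf L^\ell\in\mathcal L$ with $\ell\le2d^3q$, include the real form of
$$A_i=e^{-\epsilon/2}\sum_{t=1}^{\ell}e_{t+1}e_t^\top\otimes L_i^t,\qquad e_{\ell+1}=e_1.$$
On the unit box, $\|A(\mu)\|^2\le e^{-\epsilon}<(1+\epsilon)^{-1}$, so this plant belongs to $\mathcal Q_\epsilon$.

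Following the second moment once around the cycle shows that acceptance implies $\rho(\Phi_{\mathbf L^\ell}\cdots\Phi_{\mathbf L^1})<e^{\epsilon\ell}$. Applying (6) to the set of products of length $q$ gives $\hat\rho^{\,q}<2^8d^5e^{\epsilon q}\le e^{2\epsilon q}$. ∎

### 4.2 Scalar case

Complex scalars describe oscillators with uncertain frequency. In $m$ steps they resolve a parameter to accuracy about $m^{-1/2}$. We show that the order of a scheme limits the number of parameter values that can be resolved inside its certified box.

**Theorem 4.3.** *There is a finite set $\mathcal L_1$ of contractive scalar plants, depending only on $N,p,\epsilon$, with the following property. If a scheme of order $N$ accepts $\mathcal H(\mathcal L_1)$ and is valid with margin $\eta$, then*
$$\eta\le\min\{e,\ 8\pi e^5N^{1/p}\sqrt\epsilon\}.$$

*Proof.* Put $M=\lfloor4e^4N^{1/p}\rfloor+1$ and $\theta_l=l/(M\sqrt m)$ for $0\le l<M$. Let $\mathcal L_1$ consist of the plant $L(\mu)=\mu_1$ and the plants
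$$L(\mu)=\cos\theta_l+\mathrm i\mu_i\sin\theta_l,\qquad1\le i\le p,\quad0\le l<M.$$
For the first plant, Lemmas 4.1 and 4.2 give $\eta^2\le\rho_2(C_1)<e^2$.

We next choose coordinates by John's maximal-volume argument. Let $\mathcal K$ be the closed convex hull of the images of $I$ under all products of the maps $e^{-2\epsilon}\Phi_{\mathbf L}$, including the empty product. It is compact by Lemma 4.2, and invariant under these maps.

Let $W\succ0$ maximize the determinant on $\mathcal K$. The first-order condition is $\operatorname{tr}(W^{-1}X)\le N$ for all $X\in\mathcal K$. Define the Hilbert seminorm
$$\|y\|_C^2=\mathbb E\|W^{-1/2}y(C)W^{1/2}\|_F^2.$$

For $l\in\{0,\dots,M-1\}^p$, let $y_l$ be the product tensor of degree $pm$ whose factors are the linear forms in
$$y_l(\mu)=\prod_{i=1}^p(\cos\theta_{l_i}+\mathrm i\mu_i\sin\theta_{l_i})^m.$$
The second-moment map of $y_l(C)$ is a product of $pm$ of the maps $\Phi_{\mathbf L}$. Therefore $\|y_l\|_C^2\le Ne^{2\epsilon pm}\le Ne^{4p}$. By Parseval's identity, the tensors
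$$\hat y_j=M^{-p}\sum_le^{-2\pi\mathrm i\,j\cdot l/M}y_l,\qquad j\in\{0,\dots,M-1\}^p,$$
satisfy
$$\sum_j\|\hat y_j\|_C^2\le Ne^{4p}. \tag{7}$$

Suppose that $\min\{\eta,1\}\ge2\pi(M-1)/\sqrt m$. Fix $j$ and take $\mu=2\pi j/\sqrt m$. Let $S_i$ be a sum of $m$ independent $\pm1$ variables, each with mean $\mu_i$. Then
$$\hat y_j(\mu)=\prod_{i=1}^p\Big(\frac1M\sum_{l=0}^{M-1}\mathbb E\,e^{\mathrm i\theta_l(S_i-m\mu_i)}\Big).$$
Each expectation has real part at least $1-m\theta_l^2/2\ge1/2$. Lemma 4.1 now gives $\|\hat y_j\|_C^2\ge4^{-p}$ for every $j$. With (7), this yields $M\le4e^4N^{1/p}$, a contradiction.

Thus $\min\{\eta,1\}\le8\pi e^4N^{1/p}\sqrt\epsilon$. Since $\eta<e$, we also have $\eta\le e\min\{\eta,1\}$. ∎

### 4.3 Multivariate case

Theorem 4.3 has the right order when $N\ge4^p$. For smaller $N$ we need the additional factor $\sqrt{(k+1)/p}$. It comes from matrix-valued oscillators and an estimate on symmetric tensors.

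The first ingredient is a standard almost Euclidean section, in the spirit of [7]. Write $\tau$ for the trace divided by the dimension.

**Lemma 4.4.** *There are real symmetric traceless matrices $H_1,\dots,H_p$ of dimension $n_0=O(p)$ such that $\tau(H_iH_j)=\delta_{ij}$ and $\|\sum_i\mu_iH_i\|\le16\|\mu\|$ for all real $\mu$.*

*Proof.* Let $\Gamma_i$ be independent $q\times q$ standard Gaussian matrices, and put $\Gamma(\mu)=\sum_i\mu_i\Gamma_i$. For a fixed unit vector $\mu$, Gaussian concentration gives $\|\Gamma(\mu)\|\le3\sqrt q$ and $\|\Gamma(\mu)\|_F\ge q/2$, except with probability $2e^{-cq}$.

Take $q$ to be a large constant multiple of $p$. With positive probability both bounds hold on a $1/16$-net of the sphere with at most $33^p$ points. Approximation by the net then gives $\|\Gamma(\mu)\|\le4\sqrt q$ and $\|\Gamma(\mu)\|_F\ge q/4$ for all unit $\mu$.

The matrices $H=\begin{bmatrix}0&\Gamma(\mu)\\\Gamma(\mu)^\top&0\end{bmatrix}$ therefore form a $p$-dimensional space on which $\|H\|\le16\sqrt{\tau(H^2)}$. Choose an orthonormal basis of this space. ∎

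Let $\mathsf S_s\subset(\mathbb C^p)^{\otimes s}$ be the space of symmetric tensors, with orthogonal projector $\Pi_s$. Its dimension $d_s=\binom{p+s-1}{s}$ is nondecreasing in $s$ and is at least $p^s/s!$. Let $\zeta$ be uniform on the unit sphere of $\mathbb C^p$, independent of all noise. We use the standard identity [12]
$$\mathbb E\,\zeta^{\otimes s}(\zeta^{\otimes s})^*=\Pi_s/d_s. \tag{8}$$

Let $\Sigma_j$ swap $j$ tensor factors between two groups of $s$ factors. The projector $\Pi_{2s}$ is the average of all permutations. Sorting these by how many factors cross between the groups gives, for $G$ supported on $\mathsf S_s\otimes\mathsf S_s$,
$$\operatorname{tr}(G\Pi_{2s})=\binom{2s}{s}^{-1}\sum_{j=0}^s\binom sj^2\operatorname{tr}(G\Sigma_j). \tag{9}$$

For operators $V,V'$ supported on $\mathsf S_s$, we also have
$$|\operatorname{tr}((V\otimes V')\Sigma_j)|\le\|V\|\,\|V'\|\,d_s^2/d_j. \tag{10}$$
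Indeed, the trace equals $\operatorname{tr}(V_jV'_j)$, where $V_j$ is the partial trace over the unswapped factors and is supported on $\mathsf S_j$. Partial trace is completely positive, and by (8) it sends $\Pi_s$ to $(d_s/d_j)\Pi_j$. Thus $\|V_j\|\le\|V\|d_s/d_j$, which proves (10).

The next lemma is the main estimate. It perturbs $\zeta^{\otimes T}$ slightly so that a given scheme of small order responds only weakly to it.

**Lemma 4.5.** *Let $D_1,\dots,D_p$ be random complex $N\times N$ matrices with $\sum_i\mathbb E\,D_i^*D_i\preceq I$. For $v\in(\mathbb C^p)^{\otimes T}$, put*
$$v(D)=\sum_wv_wD^{(T)}_{w_T}\cdots D^{(1)}_{w_1},$$
*using independent copies of the tuple. Suppose $d_h\ge(2N)^{42}$. Then there are $T\ge\log_2(2N)$ and tensors $v_\zeta$, depending only on $\zeta$ and the law of $D$, such that*
$$\big(\mathbb E\|v_\zeta-\zeta^{\otimes T}\|^2\big)^{1/2}\le\tfrac12\,4^{-T},\qquad \mathbb E\|v_\zeta(D)\|_F^2\le N\Big(\frac{4e^2h}{p}\Big)^T.$$

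*Proof.* Let $T$ be the first of $h,2h,4h,\dots$ that is at least $\log_2(2N)$, and put $\kappa=16^{-T}$. For $s=h,2h,\dots,T$ we construct linear contractions $R_s:\mathsf S_s\to(\mathbb C^p)^{\otimes s}$. Set
$$Y_s(v)=(R_sv)(D),\qquad\lambda_s=\big\|\mathbb E\,Y_s(\zeta^{\otimes s})^*Y_s(\zeta^{\otimes s})\big\|.$$
By (8), the matrix defining $\lambda_s$ is the average of $\mathbb E\,Y_s(v)^*Y_s(v)$ over any orthonormal basis of $\mathsf S_s$.

*Step 1: the initial level.* Let $R_h$ be the inclusion. Iterating the hypothesis shows that the sum of $\mathbb E\,v(D)^*v(D)$ over an orthonormal basis of $(\mathbb C^p)^{\otimes h}$ is at most $I$. Hence
$$\lambda_h\le1/d_h\le(h/p)^h.$$
If $T=h$, take $v_\zeta=\zeta^{\otimes h}$ and the proof is complete. Otherwise $T<2\log_2(2N)$. Since $N\le2^T$, this gives
$$N^4\kappa^{-4}2^T\le2^{21T}\le(2N)^{42}\le d_h. \tag{11}$$

*Step 2: removing large directions.* The quadratic form $v\mapsto\mathbb E\|Y_s(v)\|_F^2$ on $\mathsf S_s$ has trace at most $N\lambda_sd_s$. Let $Q_s$ project onto its eigenvectors with eigenvalue at most $N\lambda_s/\kappa^2$. At most $\kappa^2d_s$ dimensions are removed, so (8) gives
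$$\mathbb E\|(I-Q_s)\zeta^{\otimes s}\|^2\le\kappa^2.$$
Define $R_{2s}$ as the restriction of $R_sQ_s\otimes R_sQ_s$ to $\mathsf S_{2s}$.

The errors $\omega_s=(\mathbb E\|R_s\zeta^{\otimes s}-\zeta^{\otimes s}\|^2)^{1/2}$ satisfy $\omega_h=0$ and $\omega_{2s}\le2(\omega_s+\kappa)$. Consequently
$$\omega_T\le2T\kappa\le\tfrac12\,4^{-T}.$$
This proves the first assertion for $v_\zeta=R_T\zeta^{\otimes T}$.

*Step 3: the cost of doubling.* Let $2s\le T$. Write $Y(v)=Y_s(Q_sv)$, let $Y'$ be an independent copy, and fix a unit vector $x\in\mathbb C^N$. Let $G\succeq0$ be the Gram operator on $\mathsf S_s\otimes\mathsf S_s$ of the linear map
$$v\otimes v'\longmapsto Y'(v')Y(v)x$$
into square-integrable random vectors. By (8),
$$\mathbb E\|Y_{2s}(\zeta^{\otimes2s})x\|^2=\operatorname{tr}(G\Pi_{2s})/d_{2s}.$$

We bound $\operatorname{tr}(G\Sigma_j)$ in two ways. First, summing over an orthonormal basis adapted to $Q_s$ gives $\sum_v\mathbb E\,Y(v)^*Y(v)\preceq d_s\lambda_sI$. Applying this twice yields
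$$|\operatorname{tr}(G\Sigma_j)|\le\operatorname{tr}G\le d_s^2\lambda_s^2.$$

Second, the two groups of factors communicate through an $N$-dimensional state. By independence, $G=\sum_{a,b=1}^NV_{ab}\otimes V'_{ab}$, where
$$\langle v,V_{ab}u\rangle=\mathbb E\,\overline{(Y(v)x)_a}\,(Y(u)x)_b,\qquad\langle v,V'_{ab}u\rangle=\mathbb E\langle Y(v)e_a,Y(u)e_b\rangle.$$
By Cauchy–Schwarz and the choice of $Q_s$, all these operators have norm at most $N\lambda_s/\kappa^2$. For $j\ge h$, inequalities (10) and (11) therefore give
$$|\operatorname{tr}(G\Sigma_j)|\le N^4\kappa^{-4}d_s^2\lambda_s^2/d_j\le2^{-T}d_s^2\lambda_s^2.$$

Insert the first bound in (9) for $j<h$, and the second for $j\ge h$. Using $d_s^2\le\binom{2s}{s}d_{2s}$ and $\sum_j\binom sj^2\le2^T$, and maximizing over $x$, we obtain
$$\lambda_{2s}\le\lambda_s^2\Big(1+\sum_{j<h}\binom sj^2\Big)\le\lambda_s^2\Big(\sum_{j\le h}\binom sj\Big)^2\le\lambda_s^2\Big(\frac{es}{h}\Big)^{2h}.$$

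*Step 4: accumulating the costs.* Taking $s=2^lh$ successively gives
$$\lambda_T^{1/T}\le\frac hp\prod_{l\ge0}(e2^l)^{2^{-l}}=\frac{4e^2h}{p}.$$
Finally, $\mathbb E\|v_\zeta(D)\|_F^2\le N\lambda_T$. ∎

**Theorem 4.6.** *There is a finite set $\mathcal L_2$ of contractive plants of dimension $O(p)$, depending only on $p,\epsilon$, with the following property. Suppose $d_h\ge(2N)^{42}$. If a scheme of order $N$ accepts $\mathcal H(\mathcal L_2)$ and is valid with margin $\eta$, then*
$$\min\{\eta/\sqrt\epsilon,\ 1/400\}\le4300\sqrt{h/p}.$$

*Proof.* With the matrices of Lemma 4.4, define
$$X(\mu)=\frac1{16\sqrt p}\sum_{i=1}^p\mu_iH_i,\qquad L(\mu)=\frac{I+\mathrm iX(\mu)/\sqrt m}{\sqrt{1+1/m}}.$$
This plant is contractive, because $X(\mu)$ is real symmetric and $\|X(\mu)\|\le\|\mu\|_\infty$.

Let $\mathcal L_2=\{U\mathbf L\}$, where $U$ ranges over the $n_0^2$ clock-and-shift unitaries. These include $I$, and the average of $UVU^*$ is $\tau(V)I$ for every matrix $V$.

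*Step 1: using acceptance.* Extend $H_1,\dots,H_p$ to a basis of $\mathbb C^{n_0\times n_0}$ that is orthonormal for $\tau(H^*H')$. For each basis element $H$, define a tensor of degree $m$ by
$$(y_H)_w=\tau(H^*L_{w_m}\cdots L_{w_1}).$$
A product of $m$ independent copies of $Z_{\mathbf L}$ equals $\sum_Hy_H(C)\otimes H$. Hence the average over $U$ of $\Phi_{U\mathbf L}\Phi_{\mathbf L}^{m-1}$ sends $V\otimes I$ to $\Psi(V)\otimes I$, where
$$\Psi(V)=\sum_H\mathbb E\,y_H(C)\,V\,y_H(C)^*.$$
An average of products of length $m$ has spectral radius at most $\hat\rho^{\,m}$. Thus $\rho(\Psi)<e^{2\epsilon m}\le e^4$.

Keep only the terms $H_1,\dots,H_p$, which cannot increase the spectral radius, and set $D_i=e^{-2}y_{H_i}(C)$. The generalized Lyapunov equation provides $W\succ0$ with $\sum_i\mathbb E\,D_i^*WD_i\preceq W$. Replace $D_i$ by $W^{1/2}D_iW^{-1/2}$. These matrices satisfy the hypothesis of Lemma 4.5.

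*Step 2: using validity.* Put $u(\mu)=e^{-2}(y_{H_i}(\mu))_{i=1}^p$. Apply Lemma 4.1 to the tensor $e^{-2T}\sum_wv_w\,y_{H_{w_1}}\otimes\cdots\otimes y_{H_{w_T}}$. Since $\rho_2$ is similarity invariant, we obtain
$$|v\cdot u(\mu)^{\otimes T}|^2\le\mathbb E\|v(D)\|_F^2\qquad\text{for all }v\text{ and }\|\mu\|_\infty\le\eta. \tag{12}$$
Here the dot product is bilinear.

Let $a=\min\{\sqrt m\,\eta,1/400\}$ and take $\mu=a\sigma/\sqrt m$ with $\sigma\in\{\pm1\}^p$. The binomial expansion gives
$$L(\mu)^m=(1+1/m)^{-m/2}\big(I+\mathrm i\sqrt m\,X(\mu)+E\big),\qquad\|E\|\le e^a-1-a\le a^2.$$
The $H_i$ are traceless and orthonormal, so Bessel's inequality yields
$$u(\mu)=b\,(\mathrm i\sigma/\sqrt p+g),\qquad\|g\|\le16a\le0.04,$$
where
$$b=\frac{a}{16e^2}(1+1/m)^{-m/2}\ge\frac{a}{16e^{5/2}}.$$

*Step 3: comparing the bounds.* For each $\zeta$, choose $\sigma_i=\operatorname{sign}(\operatorname{Re}\zeta_i)$ and call the resulting vector $u_\zeta$. Representing $\zeta$ as a normalized Gaussian vector shows that $\mathbb E|\operatorname{Re}\zeta_i|\ge(\pi p)^{-1/2}$. Hence
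$$\|u_\zeta\|\le2b,\qquad\mathbb E|\zeta\cdot u_\zeta|\ge b(\pi^{-1/2}-0.04)\ge b/2.$$

Take $T$ and $v_\zeta$ from Lemma 4.5. Jensen's inequality, the triangle inequality in $L^2$, and (12) give
$$
\begin{aligned}
(b/2)^T&\le\big(\mathbb E|\zeta^{\otimes T}\cdot u_\zeta^{\otimes T}|^2\big)^{1/2}\\
&\le\big(\mathbb E|v_\zeta\cdot u_\zeta^{\otimes T}|^2\big)^{1/2}+\tfrac12\,4^{-T}(2b)^T\\
&\le\sqrt N\,\big(2e\sqrt{h/p}\big)^T+\tfrac12(b/2)^T.
\end{aligned}
$$
Since $2\sqrt N\le2^T$, it follows that $b\le8e\sqrt{h/p}$. Therefore
$$a\le128e^{7/2}\sqrt{h/p}\le4300\sqrt{h/p}.$$
The inequality $\sqrt m\ge1/\sqrt\epsilon$ completes the proof. ∎

### 4.4 The matching bound

**Theorem 4.7.** *There is an absolute constant $c_*$ with the following property. For all $N,p\ge1$ and $0<\epsilon\le1$, there is a plant $\mathbf A^\sharp\in\mathcal Q_\epsilon$ such that every scheme of order $N$ that accepts $\mathbf A^\sharp$ and is valid with margin $\eta$ satisfies $\eta\le c_*F(N,p,\epsilon)$. Consequently,*
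$$\frac1{128}F(N,p,\epsilon)\le\eta^*(N,p,\epsilon)\le c_*F(N,p,\epsilon).$$
*The plant $\mathbf A^\sharp$ is a finite direct sum of plants whose dimensions are polynomial in $N$, $p$ and $1/\epsilon$.*

*Proof.* Let $\mathbf A^\sharp$ be the direct sum of the plants in $\mathcal H(\mathcal L_1)\cup\mathcal H(\mathcal L_2)$. A scheme accepts it exactly when it accepts every summand. Theorem 4.3 gives $\eta\le e$, so it remains to compare $\eta$ with the second term in $F$.

Put $r=k(N,p)+1$ and $c_0=10^{-15}$. If $r\ge c_0p$, Theorem 4.3 gives
$$\eta\le8\pi e^5c_0^{-1/2}N^{1/p}\sqrt{\epsilon r/p}.$$

If $r<c_0p$, the definition of $k(N,p)$ gives $N<\binom{p+r}{r}\le(2ep/r)^r$. Take $h=84r$. Since $p/r\ge4e\cdot84^2$,
$$d_h\ge\Big(\frac{p}{84r}\Big)^{84r}\ge\Big(\frac{4ep}{r}\Big)^{42r}\ge(2N)^{42}.$$
Moreover, $4300\sqrt{h/p}<1/400$. Theorem 4.6 therefore gives $\eta\le4300\sqrt{84\epsilon r/p}$.

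The lower bound on $\eta^*$ is Theorem 3.2. ∎

**Remark 4.8.** The plant $\mathbf A^\sharp$ is fixed before the scheme is chosen. The bound therefore holds even if the couplings, scalings and noise distribution are optimized for that plant, as long as the scheme remains valid. Although $\mathbf A^\sharp$ is large, every scheme of order $N$ with a greater valid margin already rejects one of its polynomial-size summands.

## 5. Input uncertainties and control design

Now consider $x_{t+1}=A(\mu)x_t+B(\mu)u_t$, with $B(\mu)=B_0+\sum_i\mu_iB_i$. State feedback $u_t=Kx_t$ produces the plant $(A_i+B_iK)_{i=0}^p$.

Expand the scheme of Theorem 3.2 as $C_i=\sum_j\xi_jC_{ji}$, where the $\xi_j$ are orthonormal real random variables and the $C_{ji}$ are deterministic. For matrix variables $Y\succ0$ and $V$, put
$$M_j=\sum_iC_{ji}\otimes(A_iY+B_iV).$$
By a Schur complement, the condition
$$\sum_jM_j^\top(I\otimes Y)^{-1}M_j\prec I\otimes Y \tag{13}$$
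is a linear matrix inequality in $(Y,V)$.

**Corollary 5.1.** *If some gain places the closed loop in $\mathcal Q_\epsilon$, then (13) is feasible. Every solution gives a gain $K=VY^{-1}$ that stabilizes the system for all $\|\mu\|_\infty\le F(N,p,\epsilon)/128$.*

*Proof.* Under congruence by $I\otimes Y^{-1}$, condition (13) becomes the mean-square Lyapunov inequality for the closed-loop auxiliary system, with Lyapunov matrix $I\otimes Y^{-1}$. Both claims follow from Theorem 3.2. ∎

The order of this certified margin is optimal over stabilizable systems. For example, append $\mathbf A^\sharp$ as a decoupled, unactuated block. Every closed-loop auxiliary system is then block triangular, so its stability requires acceptance of $\mathbf A^\sharp$. We do not claim this optimality for the smaller class of controllable nominal pairs.

## 6. Comparison of margins

**Corollary 6.1.** *Let $0<\epsilon\le1$.*

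1. *For fixed $d$ and $1\le N\le p^d$, we have $\eta^*(N,p,\epsilon)=\Theta_d(\sqrt{\epsilon/p})$.*
2. *For $\sqrt\epsilon\le\eta\le1/2$, the smallest order of a scheme that accepts $\mathcal Q_\epsilon$ and is valid with margin $\eta$ is $(\Theta(\eta/\sqrt\epsilon))^p$.*

*Proof.* For the first claim, $N^{1/p}\le e^{d/e}$. If $k=k(N,p)\ge1$, then
$$p^d\ge\binom{p+k}{k}\ge\max\{2^k,(p/k)^k\}.$$
When $k\le\sqrt p$, this gives $k\le2d$. Otherwise it gives $2^k\le k^{2d}$. In both cases $k$ is bounded in terms of $d$, and Theorem 4.7 applies.

For the second claim, necessity follows from Theorem 4.3. For sufficiency, apply Theorem 3.2 with $N=\lceil128\eta/\sqrt\epsilon\rceil^p$, for which $k(N,p)=p$. ∎

| Certificate | Order $N$ | Margin certified on all of $\mathcal Q_\epsilon$ |
|---|---|---|
| Theorem 4.1 of [9] | $1$ | $\epsilon/p$ |
| Standard retuning | $1$ | $\sqrt{\epsilon/p}$ |
| Best scheme | at most $p^d$ | $\Theta_d(\sqrt{\epsilon/p})$ |
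| Best scheme | $\binom{p+k}{k}$, $k\le p$ | $\Theta(\sqrt{\epsilon(k+1)/p})$ |
| Best scheme | at least $4^p$ | $\Theta(\min\{1,N^{1/p}\sqrt\epsilon\})$ |

Every plant in this comparison has true margin at least one. Even with a single parameter, certifying margin $1/2$ on the whole class takes on the order of $\epsilon^{-1/2}$ copies of the state as $\epsilon\to0$.

## 7. Conclusion and future work

For auxiliary systems of the form (1), the trade-off between size and certified margin on $\mathcal Q_\epsilon$ is determined up to absolute constants. A truncated sensitivity expansion closed by multiplicative noise attains the optimal order when combined with subdivision. Other couplings, correlations and finite-state noise models of the same size improve it by at most a constant factor.

The constants were not optimized, and $c_*$ is large. The lower bound does not cover certificates that are nonlinear in the plant matrices, such as Kronecker powers or the shared Lyapunov test of [9, Theorem 3.2]. Two remaining questions are whether an additional random term $D\otimes I$ in (1) changes the trade-off, and what the optimal margin is when the state dimension is fixed.
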